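\documentclass[prb,aps,12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Li}{\operatorname{Li}}

\begin{document}

\title{Level statistics in a critical random matrix ensemble:\\
All orders of the virial expansion and its remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the periodic unitary ensemble of critical power-law banded random matrices of size $N$ and bandwidth $b\le1$. Kravtsov, Yevtushenko and Cuevas found that its level compressibility departs at order $b^2$ from that of the free-fermion model of Moshe, Neuberger and Shapiro. We prove that every term of the virial expansion of every smoothed local correlation function converges as $N\to\infty$. The limits are those of the free-fermion process whose fugacity $z$ is fixed by the density of states $\rho$ through $-\Li_{1/2}(-z)=2\pi^{3/2}b\rho$. We also bound the remainder of the expansion. For any $M$ and $\gamma$, the correlation functions of the matrix itself, smoothed on the energy scale $b/N$, equal the free-fermion ones up to $O(b^M)$ when $b^{-4M^2}\le N\le b^{-\gamma}$. The limit $N\to\infty$ at fixed $b$ is established only term by term.
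\end{abstract}

\maketitle

\section{Introduction}

\subsection{Critical banded matrices and free fermions}

Critical power-law banded random matrices (PLBRM) were introduced in Ref.~\onlinecite{MF} as a model of the Anderson transition. We study the periodic unitary version. It is an $N\times N$ Hermitian matrix with independent centered Gaussian entries, complex and circularly symmetric off the diagonal, and
\begin{equation}\label{model}
\langle|H_{ij}|^2\rangle=\frac12\left[1+\Bigl(\frac{N}{\pi b}\sin\frac{\pi(i-j)}N\Bigr)^2\right]^{-1}.
\end{equation}

The model of Moshe, Neuberger and Shapiro (MNS) \cite{MNS} has the same variances, but its sites are not equally spaced \cite{KM}. They are random and form the gas studied by Gaudin \cite{Gaudin}. The MNS eigenvalues are free fermions at a positive temperature. In the bulk their correlation functions are $\det[{\cal K}_z(y_i-y_j)]$, where
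\begin{equation}\label{kernel}
{\cal K}_z(y)=\frac1\pi\int_{-\infty}^\infty n_z(p)\cos(2py)\,dp,\qquad
n_z(p)=\frac1{1+z^{-1}e^{p^2}} .
\end{equation}
Rigorous treatments are given in Refs.~\onlinecite{Joh,LW}. For small fugacity $z$,
\begin{equation}\label{series}
{\cal K}_z(y)=\sum_{l\ge1}\frac{(-1)^{l-1}z^l}{\sqrt{\pi l}}\,e^{-y^2/l},\qquad
{\cal K}_z(0)=-\frac{\Li_{1/2}(-z)}{\sqrt\pi}.
\end{equation}
We write $\langle\cdot\rangle_z$ for averages in this determinantal process.

\subsection{Earlier results on the spectral statistics}

At $b\gg1$ the $\sigma$-model gives the same level statistics for PLBRM and MNS \cite{KM,ME}. At $b\ll1$ one expands in the number of interacting levels. The two-level term was obtained in Ref.~\onlinecite{ME} by the method of Levitov \cite{Lev}, and the systematic virial expansion was set up in Ref.~\onlinecite{YK}. Kravtsov, Yevtushenko and Cuevas \cite{KYC} evaluated the three-level term of the level compressibility at the band center:
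\begin{equation}\label{KYC}
\chi=1-\sqrt2\,\pi b+\Bigl(\frac8{\sqrt3}-4\Bigr)(\pi b)^2+\dots
\end{equation}
The MNS value is larger by $(2-\sqrt2)(\pi b)^2$. They concluded that the two models differ, and noted that the simple form of Eq.~(\ref{KYC}) might point to an exact solution. Two- and three-level terms of two-point functions were later derived by supersymmetry \cite{YO,KrYC}. For rigorous results on the eigenvectors at large bandwidth, see Ref.~\onlinecite{FYY}.

Separate three-level diagrams diverge as $\ln N$, and the divergences cancel in their sum. Whether this persists at higher orders was asked in Refs.~\onlinecite{YK,NK}. We have found no published evaluation of the higher terms and no bound on the remainder of the expansion.

\subsection{Formulation of the problem and results}

Fix an energy $E$ and real functions $f_1,\dots,f_n\in C_c^\infty(\mathbb R)$, $n\ge1$. For a Hermitian matrix of any size, with eigenvalues $\lambda_a$, put
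\begin{equation}\label{obs}
O=\prod_{j=1}^n\sum_a f_j(y_a),\qquad y_a=\frac{N(\lambda_a-E)}{2\pi b}.
\end{equation}
These observables determine all correlation functions on the scale $b/N$ of level repulsion. Let $H_U$ be the principal submatrix on a set $U$ of sites. The virial expansion is the exact identity
\begin{equation}\label{VE}
\langle O\rangle=\sum_{k=1}^N O_k,\qquad
O_k=\sum_{|S|=k}\ \sum_{U\subset S}(-1)^{k-|U|}\langle O(H_U)\rangle .
\end{equation}
Here $O_k$ is the contribution of $k$ levels. Replacing $O$ by $N^{-1}\Tr\delta(H-E)$ gives the expansion $\rho(E)=\sum_k\rho_k$ of the mean density of states per site.

\begin{theorem}\label{T1}
Fix $0<b\le1$, $E$ and $f_1,\dots,f_n$. For every $k$ the terms $O_k$ and $\rho_k$ have finite limits as $N\to\infty$. As formal power series in $\theta$,
\begin{equation}\label{main1}
\sum_{k\ge1}\theta^k\lim_{N\to\infty}O_k=\langle O\rangle_z,\qquad
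-\Li_{1/2}(-z)=2\pi^{3/2}b\sum_{k\ge1}\theta^k\lim_{N\to\infty}\rho_k .
\end{equation}
\end{theorem}

The second theorem concerns the full average.

\begin{theorem}\label{T2}
Fix $E$, $f_1,\dots,f_n$, an integer $M\ge1$ and any $\gamma>4M^2$. There is a constant $C$ such that, for $0<b\le1$ and $b^{-4M^2}\le N\le b^{-\gamma}$,
\begin{equation}\label{main2}
\bigl|\langle O\rangle-\langle O\rangle_z\bigr|\le Cb^M,
\end{equation}
where $z>0$ is the solution of $-\Li_{1/2}(-z)=2\pi^{3/2}b\,\rho(E)$.
\end{theorem}

Thus, to all orders, the entire local level statistics of PLBRM belongs to the MNS family. The difference found in Ref.~\onlinecite{KYC} is a difference between two densities of states.

In Section \ref{S2} we bound the contribution of $k$ given sites. In Section \ref{S3} we show that a tight group of sites acts as a single site, so that the arrangement of the sites enters only through the averaged Green's function. The bookkeeping resembles the tree expansion of renormalization theory \cite{GN}. Section \ref{S4} compares the lattice with the Gaudin gas and proves Theorem \ref{T1}. Section \ref{S5} proves Theorem \ref{T2}, and Section \ref{S6} returns to the compressibility.

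\section{The virial expansion}\label{S2}

\subsection{Notation}

Put $L=N/b$ and place site $j$ at $x=j/b$ on a circle of length $L\ge2$. Then $b$ is the density of sites, and the variances are $s(x_i-x_j)$ with
\begin{equation}\label{s}
s(x)=\frac12\left[1+\Bigl(\frac L\pi\sin\frac{\pi x}L\Bigr)^2\right]^{-1}\asymp\frac1{(1+|x|)^2},\qquad
|s'(x)|\lesssim\frac{s(x)}{1+|x|}.
\end{equation}
Here $|x|$ is the distance on the circle. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $E$, the $f_j$, the order of the expansion and the number of derivatives taken. They do not depend on $L$, $b$ or positions. We write $X\prec Y$ if $X\le C_\epsilon L^\epsilon Y$ for every $\epsilon>0$.

We subtract $E$ from $H$. Then $O$ does not depend on $E$, and the diagonal entries have mean $-E$. More generally, take any points $x=(x_1,\dots,x_k)$ and bounded real numbers $a=(a_1,\dots,a_k)$. Let $H$ be the $k\times k$ Gaussian matrix with variances $s(x_i-x_j)$ and diagonal means $a_i$. Define
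\[
W(x,a)=\sum_{U\subset\{1,\dots,k\}}(-1)^{k-|U|}\langle O(H_U)\rangle ,
\]
and define ${\cal G}(x,a)$ in the same way with $\Tr(H_U-i0)^{-1}$ in place of $O(H_U)$. Finally, let
\[
w(x)=\max_{\text{spanning trees}}\ \prod_{\text{edges }ij}\frac1{1+|x_i-x_j|}.
\]

\subsection{Smoothing by a Gaussian matrix}

Deleting a site amounts to sending its energy to infinity, so we allow infinite eigenvalues. Identify a $k\times k$ Hermitian matrix with its graph. The graphs are dense in the compact manifold ${\cal M}_k$ of Lagrangian subspaces of $\mathbb C^k\oplus\mathbb C^k$, which the Cayley transform identifies with $U(k)$. A point of ${\cal M}_k$ is a Hermitian operator on a subspace of $\mathbb C^k$, with eigenvalue $\infty$ on the orthogonal complement. Adding a matrix $V$ means adding its compression to that subspace. We denote by $\infty$ the point with no finite eigenvalue.

The group $U(k,k)$ acts transitively on ${\cal M}_k$ by fractional linear maps. Its Lie algebra acts by the vector fields
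\begin{equation}\label{fields}
\dot H=r^{-1}A,\qquad \dot H=BH+HB^\dagger,\qquad \dot H=rHQH ,
\end{equation}
where $A$ and $Q$ are Hermitian and $r>0$ sets the scale. Let $\|\Psi\|_{m,r}$ be the supremum of the derivatives of $\Psi$ of order at most $m$ along such fields with $\|A\|,\|B\|,\|Q\|\le1$. For $r=1$ this is a $C^m$ norm on ${\cal M}_k$. Other values of $r$ are obtained by dilation. In estimates with $\prec$ we omit $m$. Any order is then allowed on the left, and the order on the right may depend on it and on $\epsilon$.

If $\psi$ is smooth on ${\cal M}_1$, its Fourier series in the Cayley variable gives $\|\Tr\psi(H)\|_{m,r}\lesssim\|\psi\|_{m+2,r}$. In particular $\|O\|_{m,L}\lesssim1$.

\begin{lemma}\label{L1}
Let $1\le r\le R\le L$. Let $V$ be a centered Gaussian Hermitian matrix with independent entries of variance $\asymp r^{-2}$, and put $P\Psi(H)=\langle\Psi(H+V)\rangle$. Let $P'$ be another such operator, with variances differing by factors $1+O(\delta)$. Then
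\begin{equation}\label{smooth1}
\|P\Psi-\Psi(\infty)\|_r\prec\frac rR\|\Psi\|_R,\qquad
\|(P-P')\Psi\|_r\prec\delta\,\frac rR\|\Psi\|_R .
\end{equation}
If $\Psi$ is unitarily invariant and vanishes whenever at most one eigenvalue is finite, then
\begin{equation}\label{smooth2}
\|P\Psi\|_r\prec(r/R)^2\|\Psi\|_R .
\end{equation}
\end{lemma}

\begin{proof}
By dilation take $r=1$. Translation by $V$ turns a field (\ref{fields}) into a combination of such fields with coefficients polynomial in $V$. Hence an $m$th derivative of $\Psi(H+V)$ is a sum of terms $q(V)(D_1\cdots D_m\Psi)(H+V)$ with polynomials $q$. Using the commutation relations, move all fields of type $A$ to the left. The fields of types $B$ and $Q$ are controlled by $\|\Psi\|_{m,R}$, because $R\ge1$. The fields of type $A$ are derivatives in $V$, and we integrate them by parts. The Gaussian density and its derivatives, with polynomial weights, are Lipschitz in the variances in $L^1$. Therefore
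\begin{equation}\label{nogain}
\|P\Psi\|_{m,1}\lesssim\|\Psi\|_{m,R},\qquad
\|(P-P')\Psi\|_{m,1}\lesssim\delta\|\Psi\|_{m,R}.
\end{equation}

Next we bound the suprema, for which finite $H$ suffices. Put $\omega_a=\min(1,1/|R\lambda_a|)$, where $\lambda_a$ are the eigenvalues of the argument of $\Psi$. Then $|\Psi-\Psi(\infty)|\lesssim\|\Psi\|_{1,R}\sum_a\omega_a$. Under the hypothesis of (\ref{smooth2}), second mixed differences in the eigenvalues give $|\Psi|\lesssim\|\Psi\|_{2,R}\sum_{a\ne a'}\omega_a\omega_{a'}$.

Let ${\cal N}_I$ count the eigenvalues of $H+V$ in an interval $I$. We use the Wegner and Minami estimates \cite{Weg,Min,CGK}
\[
\langle{\cal N}_I\rangle\lesssim|I|,\qquad
\langle{\cal N}_I({\cal N}_J-1)\rangle\lesssim|I||J|\quad(I\subset J).
\]
Both follow by writing ${\cal N}_I=\sum_i{\bf 1}_I(H+V)_{ii}$, since the integral of the $i$th term over $V_{ii}$ is $|I|$. For the second one, bound ${\cal N}_J-1$ by the count for the matrix with site $i$ deleted. Now
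\[
\omega_a\le\frac1R+\int_{1/R}^1{\bf 1}\{|\lambda_a|\le1/(Rt)\}\,dt .
\]
So the two sums above have averages $O(R^{-1}\ln2R)$ and $O(R^{-2}\ln^22R)$. For $P-P'$, the difference of the two densities is at most $O(\delta)$ times a wider Gaussian density. This proves the three claims for $m=0$.

The general case follows from (\ref{nogain}) and the interpolation inequality $\|\cdot\|_{m}\lesssim\|\cdot\|_{0}^{1-m/m'}\|\cdot\|_{m'}^{m/m'}$ with $m'$ large.
\end{proof}

\subsection{The contribution of $k$ given sites}

Start with the $k$ points as singletons and repeatedly merge the two closest sets. This is Kruskal's algorithm, and we call the sets that occur \emph{clusters}. A cluster $C$ created at distance $\ell$ has scale $r_C=1+\ell$, and a singleton has scale $1$. Let $R_C$ be the scale of the parent of $C$, with $R_C=L$ for the root. Write $x_C$ for the points of $C$ and $w_C=w(x_C)$. If $C$ has children $C'$ and $C''$, then $w_C=w_{C'}w_{C''}/r_C$.

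\begin{lemma}\label{L2}
We have $|W(x,a)|\prec w(x)/L$. The same holds for any variances $s_{ij}\asymp(1+|x_i-x_j|)^{-2}$. Changing them within this class by factors $1+O(\delta)$ changes $W$ by $\prec\delta\,w(x)/L$.
\end{lemma}

\begin{proof}
If $C$ is the smallest cluster containing $i$ and $j$, then $r_C\le1+|x_i-x_j|\le kr_C$. We can therefore write
\begin{equation}\label{decomp}
H={\rm diag}(a)+\sum_CV_C
\end{equation}
with independent Gaussian matrices $V_C$ supported on $C\times C$. An entry of $V_C$ that lies inside a child of $C$ gets variance $c_0r_C^{-2}$. The other entries get what is left of $s_{ij}$ after the ancestors of $C$ have taken their shares. For small $c_0$ these shares total at most $s_{ij}/2$. So all entries of $V_C$ have variance $\asymp r_C^{-2}$.

Define signed measures of total mass zero as follows. For a singleton, $\nu_{\{i\}}$ is the law of $a_i+V_{\{i\}}$ minus the point mass at $\infty$. For a cluster with children $C'$ and $C''$, put
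\[
\nu_C[\Psi]=\iint\langle\Psi(h'\oplus h''+V_C)\rangle\,\nu_{C'}(dh')\,\nu_{C''}(dh'').
\]
Then $W=\nu_{\rm root}[O]$. We claim that
\begin{equation}\label{size}
|\nu_C[\Psi]|\prec\frac{w_C}R\,\|\Psi\|_R\qquad(r_C\le R\le L).
\end{equation}
For singletons this is (\ref{smooth1}). Suppose it holds for both children, and apply it at the scale $r_C$. The product measure is then bounded by $w_{C'}w_{C''}r_C^{-2}=w_C/r_C$ on functions of unit norm at that scale. It annihilates constants, so (\ref{smooth1}) gives (\ref{size}) for $C$. At the root we get the first assertion.

The same induction gives a \emph{substitution rule}. If one $\nu_C$ is replaced by a measure of mass zero that obeys (\ref{size}) at $R=R_C$ with an extra factor $\delta$, then the final bound gains the factor $\delta$. The last assertion follows by changing the $V_C$ one at a time and using (\ref{smooth1}).
\end{proof}

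\section{Cancellation of the logarithms}\label{S3}

The sum of $w(x)/L$ over the positions grows like $\ln^{k-1}L$. We now show that the intermediate scales responsible for this growth do not contribute.

\subsection{The density of states}

\begin{lemma}\label{L3}
Subtract a common number $\varsigma$, $0\le\varsigma\le\frac12\min s(x_i-x_j)$, from all variances. Let $\eta(\lambda)=\sum_U(-1)^{k-|U|}\langle\Tr\delta(H_U-\lambda)\rangle$. Then
\[
\|\eta\|_{C^1}+|{\cal G}|\lesssim w(x)^2,\qquad
|\partial_\varsigma{\cal G}|\lesssim(1+{\rm diam}\,x)^2\,w(x)^2 .
\]
\end{lemma}

\begin{proof}
Let $\hat\eta(t)=\sum_U(-1)^{k-|U|}\langle\Tr e^{-itH_U}\rangle$, so that ${\cal G}=i\int_0^\infty\hat\eta(t)\,dt$. The diagonal variances are at least $1/4$. Hence $H$ contains an independent Gaussian multiple of the identity of variance $1/(4k)$, which gives a factor $e^{-t^2/8k}$. A derivative in a variance acts as a second derivative in the entry and costs $O(t^2)$. So every derivative of $\hat\eta$ in the variances is $O(e^{-t^2/10k})$.

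The trace is additive over blocks. Thus $\hat\eta$ vanishes when the graph of nonzero off-diagonal variances is disconnected. By inclusion and exclusion, $\hat\eta$ is a sum over connected graphs of mixed differences in the variances of their edges. Each term is bounded by $O(e^{-t^2/10k})$ times the product of these variances, and this product is $\lesssim w(x)^2$. A derivative in $\varsigma$ removes at most one factor from the product. Integration over $t$ completes the proof.
\end{proof}

For the lattice this gives
\begin{equation}\label{rhok}
\rho_1=\pi^{-1/2}e^{-E^2},\qquad \rho_k=O(b^{2k-2}).
\end{equation}
It also shows, by dominated convergence, that $\rho_k$ has a limit as $N\to\infty$ at fixed $b$.

\subsection{A tight cluster acts as one site}

Let $g_\pm$ be the value of ${\cal G}$ for one site of mean $\pm1$. These numbers are linearly independent over $\mathbb R$, since $g_-=-\overline{g_+}$ and $g_+$ is neither real nor imaginary. For a cluster $C$, possibly a singleton, define real numbers $c_C^\pm$ by
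\[
{\cal G}(x_C,a_C)=c_C^+g_++c_C^-g_- .
\]
Lemma \ref{L3} gives $|c^\pm_C|\lesssim w_C^2$. Let $x/C$ be the configuration in which only the first point of $C$ is kept. Joining spanning trees shows that $w_C\,w(x/C)\le w(x)$.

\begin{lemma}\label{L4}
Let $a^\pm$ give the retained point the mean $\pm1$ and keep the means outside $C$. Then
\[
\Bigl|W(x,a)-\sum_\pm c_C^\pm\,W(x/C,a^\pm)\Bigr|\prec\frac{r_C}{R_C}\,\frac{w(x)}L .
\]
\end{lemma}

\begin{proof}
Write $r=r_C$ and $R=R_C$. For $i\in C$ and $j\notin C$, replace $x_i$ in $s(x_i-x_j)$ by the retained point. By (\ref{s}) this is a relative change $O(r/R)$, which Lemma \ref{L2} allows. After the change, the Gaussian matrices of the ancestors of $C$ are invariant in law under unitary rotations of $\mathbb C^C$. So $W$ depends only on the unitary average of $\nu_C$.

The ancestors take the same variance $\varsigma\lesssim R^{-2}$ from every entry inside $C$. Let $\nu_\pm$ be the singleton measure with mean $\pm1$ and variance $\frac12-\varsigma$, with the other sites of $C$ put at infinity. Substituting $\nu_\pm$ for $\nu_C$ gives exactly $W(x/C,a^\pm)$. Put $\nu=\nu_C-\sum_\pm c_C^\pm\nu_\pm$. By the substitution rule it suffices to prove
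\begin{equation}\label{goal}
|\nu[\Psi]|\prec w_C\,rR^{-2}\|\Psi\|_R
\end{equation}
for unitarily invariant $\Psi$.

Set $\psi(\lambda)=\Psi(\lambda,\infty,\dots,\infty)-\Psi(\infty)$ and write $\Psi=\Psi(\infty)+\Tr\psi+\Psi_2$. The function $\Psi_2$ vanishes when at most one eigenvalue is finite, so $\nu_\pm[\Psi_2]=0$. By (\ref{smooth2}) and the bound on the product measure of the children, $|\nu_C[\Psi_2]|\prec(w_C/r)(r/R)^2\|\Psi\|_R$.

It remains to bound $\nu[\Tr\psi]=\int\psi(\lambda)\eta(\lambda)\,d\lambda$, where $\eta$ now denotes the signed density of states of $\nu$. Let $g[\eta]=\int\eta(\lambda)(\lambda-i0)^{-1}d\lambda$. This would vanish for $\varsigma=0$, by the choice of $c_C^\pm$. Hence Lemma \ref{L3} gives
\[
|g[\eta]|\lesssim w_C^2\,r^2R^{-2},\qquad \|\eta\|_{C^1}\lesssim w_C^2 .
\]
Expanding at infinity, we have $\psi(\lambda)=[c_\psi R\lambda+\psi_0(\lambda)]/(1+R^2\lambda^2)$ with $|c_\psi|+\sup|\psi_0|\lesssim\|\Psi\|_{2,R}$. In the first part use
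\[
\frac{R\lambda}{1+R^2\lambda^2}=\frac1{R\lambda}-\frac1{R\lambda(1+R^2\lambda^2)}
\]
with principal values. In the second part write $\eta(\lambda)=\eta(0)+O(\min(1,|\lambda|)\|\eta\|_{C^1})$. The result is
\[
\Bigl|\int\psi\eta\Bigr|\lesssim\Bigl(\frac{|g[\eta]|}R+\frac{\ln2R}{R^2}\|\eta\|_{C^1}\Bigr)\|\Psi\|_{2,R},
\]
which proves (\ref{goal}).
\end{proof}

\subsection{Summation over the positions}

Let $\mu$ be either Lebesgue measure on the circle or the counting measure of our lattice, with spacing $1\le1/b\le L^{1/4}$. A \emph{site ensemble} is a sequence of real, symmetric, translation invariant functions $\varrho_k(x_1,\dots,x_k)$ with two properties.
\begin{enumerate}
\item Each $\varrho_k$ is a formal power series in $\theta$, divisible by $\theta^k$, whose coefficients are bounded uniformly in $L$ and $x$.
\item If the points split into groups at mutual distances at least $D$, then $\varrho_k$ is the product of the functions of the groups, up to $O(1/D)$ in each coefficient.
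\end{enumerate}
With all means equal to $-E$, put
\begin{equation}\label{ens}
{\cal O}=\sum_{k\ge1}\frac1{k!}\int W\varrho_k\,d\mu^k,\qquad
g=\frac1L\sum_{k\ge1}\frac1{k!}\int{\cal G}\varrho_k\,d\mu^k .
\end{equation}
The coefficients of $g$ are bounded by Lemma \ref{L3}. For the lattice we take $\varrho_k=\theta^k$ on distinct points and $\varrho_k=0$ otherwise. Then
\begin{equation}\label{lattice}
{\cal O}=\sum_k\theta^kO_k,\qquad {\rm Im}\,g=\pi b\sum_k\theta^k\rho_k .
\end{equation}

Let $\Omega_j$ be the set of $j$-tuples whose mutual distances are at least $L^{2/3}$. For $g=c^+g_++c^-g_-$ define the formal series
\begin{equation}\label{Phi}
\Phi_L(g)=\sum_{j\ge1}\frac1{j!}\sum_{a\in\{\pm1\}^j}c^{a_1}\cdots c^{a_j}\int_{\Omega_j}W(x,a)\,dx .
\end{equation}
Its $j$th term is a homogeneous polynomial of degree $j$ in ${\rm Re}\,g$ and ${\rm Im}\,g$. The series $\Phi_L$ does not depend on $E$ or on the site ensemble.

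\begin{proposition}\label{P1}
For every site ensemble, the coefficient of $\theta^k$ in ${\cal O}-\Phi_L(g)$ is $O(L^{-1/4k})$.
\end{proposition}

\begin{proof}
Only configurations of at most $k$ points contribute. We use throughout that the integral of $w(x)/L$ is $\prec1$.

Suppose first that some cluster is created at a distance in $(L^{1/3},2L^{2/3})$. The ratios $r_C/R_C$ of this cluster and its ancestors have product at most $3L^{-1/3}$. So one of these clusters has $r_C/R_C\lesssim L^{-1/3k}$. It also has $w_C\le L^{-1/3}$. Lemmas \ref{L2} and \ref{L4} give
\begin{equation}\label{negl}
|W(x,a)|\prec\bigl(w_C+L^{-1/3k}\bigr)\frac{w(x)}L\lesssim L^{-1/3k}\,\frac{w(x)}L .
\end{equation}

Call a set of points a \emph{group} if it is connected by steps of length at most $L^{1/3}$. Consider the configurations that are partitioned into $j$ groups whose first points lie in $\Omega_j$, for some $j$. For large $L$ this partition is unique. All other configurations satisfy (\ref{negl}) and may be dropped.

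In the retained configurations each group is a cluster with $r_C/R_C\lesssim L^{-1/3}$. Apply Lemma \ref{L4} to the groups one after another, and factorize $\varrho$. The integrated error is $\prec L^{-1/3}$. The integrand becomes
\[
\sum_{a\in\{\pm1\}^j}W(x',a)\prod_{i=1}^jc_{C_i}^{a_i}\,\varrho_{|C_i|}(x_{C_i}),
\]
where $x'$ lists the first points. Now integrate over the other points. Since $|c_C^\pm|\lesssim w_C^2$, dropping the requirement that each $C_i$ be a group costs $\prec L^{-1/3}$. Counting partitions gives the weight $1/j!$ and a factor $1/|C_i|!$ for each group. By (\ref{ens}) we obtain (\ref{Phi}), with Lebesgue measure replaced by $\mu$ normalized to total mass $L$.

For the lattice this is a Riemann sum with mesh at most $L^{1/4}$. Within a cell the variances change by a relative amount $O(L^{-5/12})$, which is covered by Lemma \ref{L2}. Cells that meet the boundary of $\Omega_j$ are covered by (\ref{negl}).
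\end{proof}

\section{Virial terms of all orders}\label{S4}

To find $\Phi_L$ we apply Proposition \ref{P1} to a solvable site ensemble.

\subsection{The Gaudin gas}

Give $k$ points on the circle the weight $(\theta^k/k!)\prod_{i<j}[1-2s(x_i-x_j)]\,dx$. The Mayer expansion \cite{Ruelle} of the correlation functions is
\[
\varrho_k=\sum_{l\ge0}\frac{\theta^{k+l}}{l!}\int\sum_{\rm graphs}\ \prod_{\text{edges }ij}\bigl[-2s(x_i-x_j)\bigr]\,dx_{k+1}\cdots dx_{k+l}.
\]
The sum runs over graphs in which each component contains one of the first $k$ vertices. Integrating along a spanning forest shows that the coefficients are bounded. Graphs that do not connect different groups give the product in property 2. Any other graph has an edge of length at least $D/(k+l)$ and contributes $O(1/D)$. So the gas is a site ensemble. By inclusion and exclusion, ${\cal O}$ is the average of $O$ over the gas and the matrix, and $Lg$ is the average trace of the Green's function.

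We recall the MNS solution \cite{MNS,Joh} in order to fix the constants. In this paragraph $H$ is not shifted by $E$. Put $\kappa=(L/2\pi)^2$ and let $F$ be a symmetric function of $k$ eigenvalues. Average
\[
F(H)\exp\bigl(-\kappa\Tr[U,H][U,H]^\dagger\bigr)
\]
over the Haar measure of $U\in U(k)$ and the normalized weight $e^{-\Tr H^2}$. Diagonalizing $U$, with eigenvalues $e^{2\pi ix_j/L}$, gives
\[
\frac{\kappa^{-k(k-1)/2}}{k!\,L^k}\int\prod_{i<j}[1-2s(x_i-x_j)]\,\langle F\rangle\,dx .
\]
Diagonalizing $H$ and using the Harish-Chandra--Itzykson--Zuber formula \cite{IZ} gives
\[
\frac{\kappa^{-k(k-1)/2}}{k!\,L^k}\int F(\lambda)\det[{\cal T}(\lambda_i,\lambda_j)]\,d\lambda,\qquad
{\cal T}(\lambda,\lambda')=\frac L{\sqrt\pi}\,e^{-(\lambda^2+\lambda'^2)/2-\kappa(\lambda-\lambda')^2}.
\]
Hence the gas average of $\prod_a[1+f(\lambda_a)]$ equals $\det(1+\theta(1+f){\cal T})/\det(1+\theta{\cal T})$. The eigenvalues are therefore determinantal with kernel $\theta{\cal T}(1+\theta{\cal T})^{-1}$.

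In the variable $y=L(\lambda-E)/2\pi$, Gaussian convolution shows that the kernel of ${\cal T}^l$ is
\[
(2\pi e^{-E^2})^l\,(\pi l)^{-1/2}e^{-(y-y')^2/l}+O(1/L),
\]
locally uniformly. Comparing with (\ref{series}), we find
\begin{equation}\label{gas}
{\cal O}=\langle O\rangle_z,\qquad 2\,{\rm Im}\,g={\cal K}_z(0),\qquad z=2\pi\theta e^{-E^2},
\end{equation}
up to $O(1/L)$ in each coefficient.

\subsection{Proof of Theorem \ref{T1}}

Let $\Phi(g)=\langle O\rangle_z$, where $z$ is determined by ${\cal K}_z(0)=2\,{\rm Im}\,g$. By (\ref{series}) this is a convergent power series in ${\rm Im}\,g$ near zero. Let $\Delta_j$ be the homogeneous part of degree $j$ of $\Phi_L-\Phi$. We show by induction that its coefficients are $O(L^{-1/4j})$.

For the gas, Proposition \ref{P1} and (\ref{gas}) show that the coefficient of $\theta^j$ in $\Phi_L(g)-\Phi(g)$ is $O(L^{-1/4j})$. Here $g$ has bounded coefficients, the first of which is
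\[
g_1(E)=\frac1{\sqrt\pi}\int\frac{e^{-\lambda^2}\,d\lambda}{\lambda-E-i0}.
\]
The induction hypothesis controls the contributions of $\Delta_1,\dots,\Delta_{j-1}$. Hence $\Delta_j(g_1(E))=O(L^{-1/4j})$ for each fixed $E$. The argument of $g_1(E)$ lies in $(0,\pi)$ and is a continuous nonconstant function of $E$. We can thus fix $j+1$ energies that give distinct directions in the plane. A homogeneous polynomial of degree $j$ is determined by its values in these directions. This closes the induction.

Now apply Proposition \ref{P1} to the lattice. For $L\ge b^{-4}$ we obtain
\begin{equation}\label{rate}
O_k=[\theta^k]\,\Phi\Bigl(i\pi b\sum_l\theta^l\rho_l\Bigr)+O(L^{-1/4k}),
\end{equation}
where $[\theta^k]$ extracts a coefficient. Letting $N\to\infty$ proves Theorem \ref{T1}.

\section{The remainder of the expansion}\label{S5}

In this section and the Appendix, $N\le b^{-\gamma}$ and constants may depend on $\gamma$.

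\subsection{Reduction to finitely many sites and an arc}

For disjoint sets of lattice sites put
\[
W(S|T)=\sum_{U\subset S}(-1)^{|S\setminus U|}\langle O(H_{U\cup T})\rangle
=\sum_{T'\subset T}W(S\cup T'|\emptyset).
\]
In (\ref{VE}), sort the sets with more than $k$ elements by their $k+1$ smallest elements. With $T_l=\{l,\dots,N\}$ this gives
\begin{equation}\label{rem}
\langle O\rangle-\sum_{j\le k}O_j=\sum_{l=1}^N\ \sum_{\substack{S\subset\{1,\dots,l-1\}\\|S|=k}}\bigl[W(S|T_l)-W(S|T_{l+1})\bigr].
\end{equation}

\begin{proposition}\label{P2}
For every arc $T$ of sites, possibly empty, $\sum_{|S|=k,\,S\cap T=\emptyset}|W(S|T)|\prec b^k$.
\end{proposition}

For empty $T$ this follows from Lemma \ref{L2}. Otherwise run the merging algorithm on the points of $S$ and one more initial set, $T$. Let $C_1,\dots,C_m$ be the maximal clusters that do not contain $T$, and let $R_1,\dots,R_m$ be the scales of their parents. These clusters partition $S$, and every site outside $C_i$ is at distance at least $R_i-1$ from $C_i$.

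Inside $C_i$, set aside a Gaussian matrix with entries of variance $c_0R_i^{-2}$, and decompose the rest as in (\ref{decomp}). Let $V$ collect the matrices set aside and all entries outside the blocks $C_i\times C_i$. Then
\[
W(S|T)=(\nu_{C_1}\otimes\dots\otimes\nu_{C_m})[\Psi],\qquad
\Psi(h_1,\dots,h_m)=\langle O(h_1\oplus\dots\oplus h_m\oplus0+V)\rangle .
\]

\begin{lemma}\label{L5}
Every mixed derivative of $\Psi$, taken at scale $R_i$ in the variable $h_i$, is $\prec1$.
\end{lemma}

Given this lemma, (\ref{size}) yields $|W(S|T)|\prec\prod_iw_{C_i}/R_i$. This is a product of factors $(1+{\rm length})^{-1}$ over the $k$ edges of a tree whose vertices are $T$ and the points of $S$. Sum over the positions, starting from the leaves. Since $T$ is an arc, each sum is $O(b\ln2N)$. Proposition \ref{P2} follows.

\subsection{Smoothing in the presence of the arc}

Lemma \ref{L1} cannot be used to prove Lemma \ref{L5}, because its constants depend on the dimension. We use instead the fact that only few levels of the arc matter. It is proved in the Appendix.

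\begin{lemma}\label{L6}
Let $\phi$ be a diagonal matrix with $\phi_j\ge1+|x_j-x_0|$ for some point $x_0$. Let ${\cal N}(t)$ be the number of singular values of $\phi H_T$ that do not exceed $t$. Then $\langle{\cal N}(t)^p\rangle^{1/p}\prec t$ for $t\ge1$ and each fixed $p\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L5}]
It suffices to bound derivatives of all orders in one variable, uniformly in the others. Indeed, after dilation $\Psi$ is a function on a fixed product of compact manifolds. The sum of equal powers of their Laplacians is elliptic, so Sobolev's inequality then bounds the mixed derivatives. By density we may take all $h_i$ finite.

\emph{Step 1: the Gaussian variables.}
Let $C$, $R$ and $h$ refer to the chosen variable, and let $J$ be the set of all other sites of $S\cup T$. Write the full matrix as
\[
H=\begin{pmatrix}h+V_{CC}&V_{JC}^\dagger\\ V_{JC}&H_J\end{pmatrix}.
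\]
Pick a point $x_0$ of $C$ and put $\phi_j=R+|x_j-x_0|$ for all sites. Then $R\le\phi_j\le2L$, and $\phi_j\asymp R$ on $C$. The variance of $V_{jl}$ is $\gtrsim(\phi_j+\phi_l)^{-2}\gtrsim R^2(\phi_j\phi_l)^{-2}$. This includes the blocks $C_i\times C_i$, since $\phi_j\ge R_i$ on $C_i$. Hence, for a small constant $c_1$,
\[
H=H^0+c_1R\,\phi^{-1}Y\phi^{-1},
\]
where $Y$ is a GUE matrix with unit variances, independent of $H^0$.

Call a random scalar, vector or matrix \emph{good} if it and each of its derivative tensors in $Y$ have Hilbert--Schmidt norm $\prec1$ in every $L^p$. Inner products and tensor products of good objects are good. So are their derivatives $\partial_X$ in a good direction $X$. We also use Meyer's inequality \cite{Nualart}. It states that the Gaussian divergence, defined by $\langle\partial_X\Theta\rangle=\langle\Theta\,{\rm div}X\rangle$, maps fields with $l+1$ derivatives in $L^p$ to functions with $l$ derivatives in $L^p$, for $1<p<\infty$. Its norm does not depend on the dimension. Thus the divergence of a good field is good.

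\emph{Step 2: decomposition of the couplings.}
Let $Z=\phi H_J$ and
\[
{\cal R}=\begin{pmatrix}-i&Z\\Z^\dagger&-i\end{pmatrix}^{-1}.
\]
At most ${\cal N}(t)+k$ singular values of $Z$ are $\le t$, whatever the other $h_i$ are. Summing Lemma \ref{L6} over dyadic $t\le2N$ shows that the trace norm $\|{\cal R}\|_1$ is $\prec1$ in every $L^p$.

For $j\in C$ let $e_j$ be the unit vector and put $v_j=\phi V_{JC}e_j$. This vector has independent Gaussian components of bounded variance and is independent of ${\cal R}$. Write
\[
v_j=v_j'+Zv_j'',\qquad v_j'=(1+ZZ^\dagger)^{-1}v_j,\qquad v_j''=Z^\dagger(1+ZZ^\dagger)^{-1}v_j .
\]
Then ${\cal R}(v_j,0)=(iv_j',v_j'')$. We claim that $v_j'$, $v_j''$ and $v_l^\dagger R\phi^{-1}v_j''$ are good.

A variation $X$ of $Y$ changes $Z$ by a block of $c_1XR\phi^{-1}$, and $v_j$ by a part of a column of this matrix. Note that $\|R\phi^{-1}\|\le1$. So each derivative is a finite sum of products in which the variations are separated by factors ${\cal R}$. The Hilbert--Schmidt norm of such a multilinear map is the product of the Hilbert--Schmidt norms of its pieces. Each piece is bounded by $1$, $\|{\cal R}\|_1$, $\|{\cal R}\Xi v_j\|$, $\|{\cal R}^\dagger\Xi v_j\|$ or $|v_l^\dagger\Xi{\cal R}\Xi'v_j|$, with bounded deterministic matrices $\Xi$ and $\Xi'$. Given ${\cal R}$, the last three have $L^p$ norms $\lesssim\|{\cal R}\|_1$, by the singular value decomposition. This proves the claim.

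Direct multiplication now gives
\begin{equation}\label{pq}
he_j=Hp_j+\phi^{-1}q_j,\qquad p_j=e_j-v_j'',\qquad
q_j=\phi\,(V_{JC}^\dagger v_j''-V_{CC}e_j)-v_j' .
\end{equation}
The vectors $p_j$ and $q_j$ are good and do not depend on $h$. The vector $e_j/R$ has the same form, with $p=0$ and $q=\phi e_j/R$.

\emph{Step 3: integration by parts.}
Each field (\ref{fields}) on $h$ at scale $R$ is a sum of a bounded number of terms $\dot h=R\,\xi\xi'^\dagger+{\rm h.c.}$, where $\xi$ and $\xi'$ are bounded multiples of vectors $e_j/R$ or $he_j$. By (\ref{pq}), it is the restriction of a sum of fields on the full matrix of the three types
\begin{equation}\label{big}
\dot H=R\,\phi^{-1}qq'^\dagger\phi^{-1}+{\rm h.c.},\qquad
\dot H=R\,\phi^{-1}qp^\dagger H+{\rm h.c.},\qquad
\dot H=R\,Hpp'^\dagger H+{\rm h.c.},
\end{equation}
with good vectors. These vectors are held fixed when the fields act. The commutator of two such fields is a sum of fields of the same kind, with good scalar factors $p^\dagger R\phi^{-1}q$ or their conjugates.

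We prove by induction on $l$ that
\begin{equation}\label{ind}
\bigl|\langle F\cdot(D_1\cdots D_lO)(H)\rangle\bigr|\prec1
\end{equation}
for good scalars $F$ and fields $D_1,\dots,D_l$ of the form (\ref{big}).

Suppose that no field is of the first type, which includes the case $l=0$. Then each field is $\dot H=BH+HB^\dagger+LHQH$, where $B$ and $Q$ have trace norms $\prec1$ in every $L^p$. For $\Gamma=(LH+i)^{-1}$ we have
\[
\dot\Gamma=-\Gamma B(1-i\Gamma)-(1-i\Gamma)B^\dagger\Gamma-(1-i\Gamma)Q(1-i\Gamma).
\]
Expand each linear statistic in (\ref{obs}) in powers of the unitary matrix $1-2i\Gamma$. Any derivative of positive order is then bounded by a constant times a product of these trace norms, in any dimension. A linear statistic that is not differentiated is $\lesssim{\cal N}(t)+k$ for a fixed $t$, by interlacing and $\phi\le2L$. H\"older's inequality gives (\ref{ind}).

Otherwise commute a field of the first type to the left. The commutator terms contain $l-1$ fields. The leftmost field is the derivative of $H$ with respect to $Y$ in the good direction $X=c_1^{-1}(qq'^\dagger+q'q^\dagger)$. Put $\Theta=(D_2\cdots D_lO)(H)$. Then $(D_1\cdots D_lO)(H)$ equals $\partial_X\Theta$, minus terms in which $\partial_X$ falls on one of the vectors in $D_2,\dots,D_l$. Those terms contain $l-1$ fields with good vectors. Finally $\langle F\partial_X\Theta\rangle=\langle\Theta\,{\rm div}(FX)\rangle$, and ${\rm div}(FX)$ is good. This completes the induction and the proof.
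\end{proof}

\subsection{Proof of Theorem \ref{T2}}

We may assume that $b$ is small, since otherwise $N$ and both averages are bounded. By Proposition \ref{P2}, the right side of (\ref{rem}) is $\prec Nb^k$, and $|O_j|\prec b^j$. Take $k>M+\gamma+1$. Since $L\le b^{-\gamma-1}$, we get
\[
\langle O\rangle=\sum_{j\le M}O_j+O(b^M).
\]
For $j\le M$ the error in (\ref{rate}) is $O(b^M)$, because $L\ge b^{-4M^2}$. The function $\Phi$ is analytic near zero, and $b\rho_l=O(b^l)$ by (\ref{rhok}). With $\bar\rho=\sum_{l\le M}\rho_l$ it follows that
\begin{equation}\label{almost}
\langle O\rangle=\Phi(i\pi b\bar\rho)+O(b^M).
\end{equation}

It remains to replace $\bar\rho$ by $\rho(E)$. The diagonal of $H$ contains, independently, a multiple of the identity of variance $1/(4N)$ and independent entries of variance $1/4$. By Wegner's estimate, $\rho$ is therefore a bounded function convolved with a Gaussian of width $\asymp N^{-1/2}$. So $|\rho'|\lesssim\sqrt N$. Apply (\ref{almost}) to a single linear statistic with $\int f=1$. It gives $b\rho(E)=b\bar\rho+O(b^M+N^{-1/2})=b\bar\rho+O(b^M)$. Inserting this in (\ref{almost}) proves Theorem \ref{T2}.

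\section{Form factor and level compressibility}\label{S6}

All formulas of this section hold for PLBRM in the sense of Theorems \ref{T1} and \ref{T2}. Put $\zeta=2\pi^{3/2}b\rho$, so that $z=\zeta+\zeta^2/\sqrt2+O(\zeta^3)$. The normalized two-level function is
\[
1-\frac{{\cal K}_z(y)^2}{{\cal K}_z(0)^2}=1-e^{-2y^2}+\sqrt2\,\zeta\bigl(e^{-3y^2/2}-e^{-2y^2}\bigr)+O(\zeta^2).
\]
The variance of $\sum_af(y_a)$ is ${\cal K}_z(0)\int|\hat f(q)|^2K_z(q)\,dq/2\pi$, with the form factor
\begin{equation}\label{FF}
K_z(q)=1-\frac{\int n_z(p)\,n_z(p+q/2)\,dp}{\int n_z(p)\,dp}.
\end{equation}
As in Ref.~\onlinecite{KYC}, the compressibility is obtained by letting $q\to0$ in each order. Since $n_z-n_z^2=z\partial_zn_z$,
\begin{equation}\label{chi}
\chi=\frac{\Li_{-1/2}(-z)}{\Li_{1/2}(-z)}=1-\frac\zeta{\sqrt2}+\Bigl(\frac2{\sqrt3}-1\Bigr)\zeta^2+O(\zeta^3).
\end{equation}
At $E=0$, Eq.~(\ref{rhok}) gives $\zeta=2\pi b+O(b^3)$, and (\ref{chi}) reproduces Eq.~(\ref{KYC}). This is an independent check, since Ref.~\onlinecite{KYC} evaluates the three-level integrals directly.

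The lattice has $z=2\pi b+2\sqrt2(\pi b)^2+O(b^3)$, whereas MNS has $z=e^{2\pi b}-1=2\pi b+2(\pi b)^2+O(b^3)$. Since $\chi=1-z/\sqrt2+O(z^2)$, this accounts exactly for the difference $(2-\sqrt2)(\pi b)^2$.

\section{Conclusions and Discussion}

For the periodic unitary PLBRM we have evaluated every term of the virial expansion of every smoothed local correlation function. No logarithm of $N$ survives at any order. The terms are those of the free-fermion process, and the lattice enters only through the density of states. In this sense the exact solvability suggested in Ref.~\onlinecite{KYC} holds. The expansion is also a true asymptotic expansion for matrices whose size is a sufficiently high fixed power of $1/b$.

We have not proved that $\langle O\rangle$ converges to $\langle O\rangle_z$ as $N\to\infty$ at fixed $b$. Our remainder bound contains a factor $N$, and Lemma \ref{L6} uses $N\le b^{-\gamma}$. Also, the energy window in Theorem \ref{T2} is an arbitrary but fixed multiple of $b/N$. The limit of wide windows that defines $\chi$ is taken order by order. Removing these two restrictions remains open.

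\appendix*
\section{Small singular values}

We prove Lemma \ref{L6} by applying the fractional moment method of Aizenman and Molchanov \cite{AM} to minors. Write $H=H_T$. By the Cauchy--Binet formula,
\begin{equation}\label{CB}
2^{{\cal N}(t)}\le\det\bigl(1+t^2\phi^{-1}H^{-2}\phi^{-1}\bigr)
=\sum_{|I|=|I'|}\bigl|\det(H^{-1})_{II'}\bigr|^2\prod_{j\in I'}\frac{t^2}{\phi_j^2}.
\end{equation}
Jacobi's identity expresses $\det(H^{-1})_{II'}$, up to sign, as a complementary minor of $H$ divided by $\det H$. Each term of that minor consists of disjoint paths from $I$ to $I'$ and of cycles on the remaining sites. Sites of $I\cap I'$ count as paths of length zero. Summing over the cycles gives
\[
\bigl|\det(H^{-1})_{II'}\bigr|\le\sum_{\cal P}\ \prod_{\text{edges }jl\text{ of }{\cal P}}|H_{jl}|\ \left|\frac{\det H_{T\setminus{\cal P}}}{\det H}\right|,
\]
where ${\cal P}$ runs over these families of paths.

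Fix $\frac12<\alpha<1$. Deleting the sites of ${\cal P}$ one at a time writes the last ratio as a product of factors $(H_{jj}-\Sigma_j)^{-1}$. Neither $\Sigma_j$ nor the later factors depend on $H_{jj}$. So the $\alpha$th moment of the ratio over the diagonal entries is at most $C_\alpha^{|{\cal P}|}$, where $|{\cal P}|$ is the number of sites. Moreover,
\[
\sum_{l\ne j}\langle|H_{jl}|^\alpha\rangle\le C'_\alpha b^\alpha N^{1-\alpha}\le C_\alpha'\sqrt b
\qquad\text{if }\ 1-\alpha\le\frac1{2\gamma+2}.
\]
For $b$ below a threshold depending on $\alpha$, the total weight of the paths ending at a given site is therefore at most $2C_\alpha$. Above this threshold $N$ is bounded, and there is nothing to prove.

Raise (\ref{CB}) to the power $\alpha/2$, use subadditivity, and take the average. Dropping the disjointness of the paths, we get
\[
\bigl\langle2^{\alpha{\cal N}(t)/2}\bigr\rangle\le\prod_{j\in T}\Bigl[1+2C_\alpha(t/\phi_j)^\alpha\Bigr]\le\exp\bigl(C''_\alpha\,tN^{1-\alpha}\bigr).
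\]
Hence $\langle{\cal N}(t)^p\rangle^{1/p}\le C_{\alpha,p}\,tN^{1-\alpha}$. Since $\alpha$ can be taken arbitrarily close to $1$, the lemma follows.

\end{document}
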